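# Lower bounds for the generalization error of deep gradient flow methods with exact minimization on $\mathbb R^d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the width $n$ of the network must grow with the number $K$ of time steps for a deep gradient flow method to converge. We consider shallow networks on $\mathbb R^d$ with a smooth, compactly supported activation function, and assume that integrals are exact and that every step returns a global minimizer. We first show that, for the heat equation and every such activation function, the method fails to converge for a dense set of smooth initial data whenever $n=o(K^2)$. For a Baire-generic activation function, no condition of the form $n\ge N(K)$ ensures convergence for all smooth data. Then we bound the weights. Under an $\ell^2$ bound, $n/K^2\to\infty$ implies convergence for a class of linear parabolic equations, and the exponent $2$ is optimal. Under an $\ell^1$ bound, the worst-case error for the heat equation, over data in the associated variation ball with Laplacian bounded in $L^2$, has the exact order $\min\{1,K^{-1}+\sqrt{K/n}\}$ for large $K$. The best rate is then $n^{-1/3}$, although networks approximate these solutions at the rate $n^{-1/2}$.

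## 1. Introduction

Neural networks are now widely used as trial functions for partial differential equations (PDEs) in dimensions where meshes are too expensive. Deep gradient flow methods (DGFMs) carry the deep Ritz method of E and Yu [5] over to evolution equations; see Georgoulis et al. [7] and Park et al. [14]. Consider
$$u_t+\mathcal Lu+F(u)=0\quad\text{in }(0,T]\times\mathbb R^d,\qquad u(0)=u_0.\tag{1.1}$$
A DGFM divides $[0,T]$ into $K$ steps and minimizes, at each step, an energy over networks with $n$ neurons.

Liu, Papapantoleon and Rou [11] study this method for the networks $\sum_{i\le n}\beta_i\psi(\alpha_ix+c_i)$ with $\psi\in C_c^\infty(\mathbb R^d)$. They split the generalization error into quadrature, time-stepping, approximation and training errors, and prove that the last two vanish in the limit at each fixed time step. This covers the iterated limit in which $n\to\infty$ first and $K\to\infty$ afterwards. A computation, however, has to choose $n$ and $K$ together. Galerkin methods in linear spaces need no relation between the two parameters; see Thomée [16].

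The closest results for nonlinear trial sets are conditional. Zhang et al. [17] give *a posteriori* bounds for schemes that minimize at every step. Zheng et al. [18] propagate an assumed one-step accuracy and leave the error due to the trial set for future work. They also note that, under an isolation hypothesis, small steps keep global minimizers close to the previous iterate. For methods that move along tangent spaces, it is understood that approximability of the solution is not enough; see Koch and Lubich [9] and Feischl et al. [6]. A global minimizer is not tied to a tangent space, since it may relocate every neuron at every step. Pinning of minimizing movements by oscillating energies is treated by Braides [3], and Dupont [4] showed that frequent changes of a finite element mesh can destroy convergence. We are not aware of an earlier lower bound that relates $n$ and $K$ for DGFMs.

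In this article we set the quadrature and training errors to zero, and show how far the results of [11] extend to joint limits.

- For the heat equation and **every** activation function, convergence fails for a dense set of smooth data if $\liminf n/K^2=0$ (Theorem 3.3). The time-stepping error and the error of best approximation both tend to zero in these examples.
- For the heat equation and a **generic** activation function, no lower bound on $n$ in terms of $K$ ensures convergence for all smooth data (Theorem 3.9).
- With an $\ell^2$ bound on the neurons, $n/K^2\to\infty$ gives convergence for all $\mathcal H^1$ data and all the linear equations of Section 2 (Theorem 4.1). The exponent $2$ cannot be lowered.
- With an $\ell^1$ bound, the worst-case error for the heat equation over the data class (2.5) has the exact order $\min\{1,K^{-1}+\sqrt{K/n}\}$ for large $K$ (Theorems 3.10 and 4.4). The lower bound also holds for unrestricted weights.

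The obstruction is the following. In a step of length $h$, extra neurons can lower the energy by only $O(h^2)$. Freeing a neuron that represents a bump of size $\varepsilon$ costs about $\varepsilon^2$. Hence bumps of size $\varepsilon\gg h$ keep their neurons, and a datum of unit norm has room for about $h^{-2}$ of them. The main difficulty is that neurons with large, cancelling weights might represent several bumps at once. We exclude this through an inverse inequality that holds for arbitrary outer weights.

Our lower bounds use data spread over large regions of $\mathbb R^d$. They concern the minimization problem in [11, Sections 1 and 3], and not the clipped networks in [11, Section 4]. They do not contradict the results of [11] for a fixed time step. The borderline case $n\asymp K^2$ of Theorem 4.1 remains open.

Section 2 describes the method. Section 3 contains the lower bounds and Section 4 the upper bounds. The appendix proves the inverse inequality and a property of generic activation functions.

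### 1.1. Notation

We write $\|\cdot\|$ and $\operatorname{dist}$ for the norm and the distance in $L^2(\mathbb R^d)$, and $\langle\cdot,\cdot\rangle$ for its inner product and for the duality between $\mathcal H^{-1}$ and $\mathcal H^1$. Here $\mathcal H^s$ is the Sobolev space of integer order $s$ on $\mathbb R^d$, and $\mathcal H^\infty=\bigcap_s\mathcal H^s$. Closed balls are denoted by $D(y,r)$, the first coordinate vector by $\mathrm e_1$, and translations by $\tau_yf=f(\cdot-y)$.

Let $G$ be the group of unitary operators $g_{\alpha,c}f=|\alpha|^{d/2}f(\alpha\,\cdot+c)$, parametrized by $(\alpha,c)\in\Theta=(\mathbb R\setminus\{0\})\times\mathbb R^d$. We write $g\to\infty$ if $g$ leaves every compact set. Then
$$\langle gf,f'\rangle\to0\quad\text{as }g\to\infty,\tag{1.2}$$
uniformly for $f,f'$ in compact subsets of $L^2$. Indeed, for $f,f'\in C_c$ the product is $O(\min\{|\alpha|,|\alpha|^{-1}\}^{d/2})$, and it vanishes for large $c$ when $\alpha$ stays in a compact set. The general case follows by density.

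## 2. Deep gradient flow methods with exact minimization

Following [11], we consider linear operators $\mathcal L:\mathcal H^1\to\mathcal H^{-1}$ and $F:\mathcal H^1\to L^2$ that satisfy the following conditions for all $v,w\in\mathcal H^1$.

**Assumption (CON).** $|\langle\mathcal Lv,w\rangle|\le M\|v\|_{\mathcal H^1}\|w\|_{\mathcal H^1}$ and $\|F(v)\|\le M\|v\|_{\mathcal H^1}$.

**Assumption (GÅ).** $\langle\mathcal Lv,v\rangle\ge\lambda_1\|v\|_{\mathcal H^1}^2-\lambda_2\|v\|^2$, with $\lambda_1>0$ and $\lambda_2\ge0$.

**Assumption (SA).** $\langle\mathcal Lv,w\rangle=\langle\mathcal Lw,v\rangle$ and $\langle\mathcal Lv,v\rangle\ge0$.

For $u_0\in\mathcal H^1$, equation (1.1) has a unique solution in $\mathcal W=L^2(0,T;\mathcal H^1)\cap\mathcal H^1(0,T;\mathcal H^{-1})$; see [11, Section 3.1]. Set $h=T/K$ and $t_k=kh$. The energy of a step that starts from $U$ is
$$I(v;U)=\tfrac12\|v-U\|^2+\tfrac h2\langle\mathcal Lv,v\rangle+h\langle F(U),v\rangle .$$
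The inner product $\langle v,w\rangle_h=\langle v,w\rangle+h\langle\mathcal Lv,w\rangle$ induces an equivalent norm on $\mathcal H^1$. Up to a term independent of $v$,
$$I(v;U)=\tfrac12\|v-S_hU\|_h^2,\qquad S_hU=(1+h\mathcal L)^{-1}\big(U-hF(U)\big).\tag{2.1}$$
The solution of the time-discrete equation is $W^k=S_h^ku_0$.

**Definition 2.1 (Networks).** An *activation function* is a function $\psi\in C_c^\infty(\mathbb R^d)$ with $\int\psi\ne0$. A *neuron* is a function $b\,g\psi$ with $b\in\mathbb R$ and $g\in G$. Let $\mathcal C^n=\mathcal C^n(\psi)$ be the set of sums of $n$ neurons, with $\mathcal C^0=\{0\}$, and let $\mathcal M^n$ be its closure in $L^2$. For $p\in\{1,2\}$ and $B>0$, set
$$\mathcal C^n_p(B)=\Big\{\sum_{i=1}^n\phi_i\ :\ \phi_i\text{ neurons},\ \sum_{i=1}^n\|\phi_i\|_{\mathcal H^1}^p\le B^p\Big\}.$$

The set $\bigcup_n\mathcal C^n$ of all networks is dense in $\mathcal H^1$ by [11, Section 3.4]. We use the closure $\mathcal M^n$ because colliding neurons may prevent a minimum from being attained; see Zuazua [19]. By Theorem 3.1 below, every minimizer over $\mathcal C^n$ is also a minimizer over $\mathcal M^n$.

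**Definition 2.2 (Exact run).** Let $\mathcal N$ be $\mathcal M^n$ or $\mathcal C^n_p(B)$. An *exact run* in $\mathcal N$ is a sequence with
$$U^0=u_0,\qquad U^k\in\operatorname*{arg\,min}_{v\in\mathcal N}I(v;U^{k-1}),\quad k=1,\dots,K.$$
We denote by $\mathcal E^-(u_0,\mathcal N,K)$ and $\mathcal E^+(u_0,\mathcal N,K)$ the infimum and the supremum of $\max_k\|u(t_k)-U^k\|$ over all exact runs.

**Remark 2.3.** For an exact run in $\mathcal M^n$, formula (2.1) gives
$$\|U^k-W^k\|_h\le\inf_{v\in\mathcal C^n}\|v-W^k\|_h+2\|S_h(U^{k-1}-W^{k-1})\|_h.$$
Thus $U^k\to W^k$ as $n\to\infty$ for fixed $K$, in agreement with [11].

**Example 2.4 (Heat equation).** Let $\mathcal L=-\Delta$ and $F=0$. For $P\in\mathcal H^2$ and $R,e\in\mathcal H^1$, we have
$$I(P+e;P+R)-I(P;P+R)=\tfrac12\|e\|^2+\tfrac h2\|\nabla e\|^2-\langle R+h\Delta P,e\rangle .\tag{2.2}$$
Moreover, $0\le(1+s)^{-k}-e^{-ks}\le k(1+s)^{-k}s^2/2\le s/2$ for $s\ge0$. Hence Plancherel's theorem yields
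$$\|W^k-u(t_k)\|\le\tfrac h2\|\Delta u_0\|.\tag{2.3}$$

The *variation ball* $\mathcal B$ is the closed convex hull, in $\mathcal H^1$, of the neurons of unit $\mathcal H^1$-norm. Maurey's lemma [2, Lemma 1] gives
$$\inf_{v\in\mathcal C^n_1(1)}\|w-v\|_{\mathcal H^1}\le n^{-1/2},\qquad w\in\mathcal B.\tag{2.4}$$
Since $\mathcal B$ is closed, convex and translation invariant, it is preserved by convolution with probability measures. Therefore $u_0\in\mathcal B$ implies $u(t)\in\mathcal B$ and $W^k\in\mathcal B$. We measure rates over the class
$$\mathcal U=\{u_0\in\mathcal B:\ \|\Delta u_0\|\le1\}.\tag{2.5}$$

## 3. Lower bounds for the generalization error

We proceed in four steps. First, we describe bounded sequences of networks and show that exact runs exist. Second, we construct data for which all neurons are locked in place. Third, we treat generic activation functions. Finally, we bound the rate from below.

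We normalize $\|\psi\|=1$, which does not change the classes of networks. From Section 3.2 until the end of Section 3, the PDE is the heat equation.

### 3.1. Well-posedness

**Theorem 3.1 (Well-posedness).** *We have $\mathcal M^n\subset C_c^\infty$ and $\mathcal M^1=\mathcal C^1$, and $\mathcal C^n$ is dense in $\mathcal M^n$ for the $\mathcal H^1$-norm. Under (CON), (GÅ) and (SA), exact runs in $\mathcal M^n$ and in $\mathcal C^n_p(B)$ exist for every $u_0\in\mathcal H^1$.*

The proof uses the next lemma, which is in the spirit of the profile decomposition of Gérard [8]. The weights need not be bounded.

**Lemma 3.2 (Splitting).** *Let $v_j=\sum_{i=1}^nb_{i,j}g_{i,j}\psi$ be bounded in $L^2$. Let $y_{1,j},\dots,y_{L,j}\in\mathbb R^d$ be sites whose mutual distances tend to infinity with $j$. Along a subsequence, there are disjoint, possibly empty, sets $J_1,\dots,J_L\subset\{1,\dots,n\}$ and functions $w_l\in\mathcal M^{|J_l|}$ such that, for each $l$:*

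1. *$\tau_{-y_{l,j}}g_{i,j}$ converges in $G$ for every $i\in J_l$;*
2. *the functions $\tau_{-y_{l,j}}\sum_{i\in J_l}b_{i,j}g_{i,j}\psi$ are supported in a fixed ball and converge to $w_l$ in every $\mathcal H^s$;*
3. *$\tau_{-y_{l,j}}v_j\rightharpoonup w_l$ weakly in $L^2$.*

*Proof.* Pass to a subsequence along which each $g_{i,j}^{-1}g_{i',j}$ either converges or tends to infinity. Convergence defines an equivalence relation on $\{1,\dots,n\}$, whose classes we call *clusters*. For a cluster $J$, set $g_{J,j}=g_{\min J,j}$ and write the sum of its neurons as $g_{J,j}w_{J,j}$. Thus
$$v_j=\sum_Jg_{J,j}w_{J,j}.\tag{3.1}$$

The group elements that appear in $w_{J,j}$ converge, so these functions are supported in a fixed ball. By Lemma A.1 and Rellich's theorem, the normalizations $w_{J,j}/\|w_{J,j}\|$ of the nonzero ones lie in a compact subset of $L^2$. Then (1.2) yields
$$\|v_j\|^2=(1+o(1))\sum_J\|w_{J,j}\|^2.$$
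Hence each $w_{J,j}$ is bounded in $L^2$. By Lemma A.1 again, it converges in every $\mathcal H^s$ along a subsequence.

We may also assume that each $\tau_{-y_{l,j}}g_{J,j}$ converges or tends to infinity. For a given $l$, convergence holds for at most one cluster. Call it $J_l$, and set $J_l=\emptyset$ if there is none. No cluster belongs to two sites, because the sites drift apart. This proves the first two claims. The third follows from (3.1) and (1.2). ∎

*Proof of Theorem 3.1.* Apply Lemma 3.2 with the single site $0$. It shows that a weak $L^2$-limit of networks in $\mathcal C^n$ is also a limit, in every $\mathcal H^s$, of networks in $\mathcal C^n$ supported in a fixed ball. Hence $\mathcal M^n\subset C_c^\infty$, the density claim holds, and $\mathcal M^n$ is weakly sequentially closed.

By (1.2), a bounded sequence of neurons has a subsequence that converges weakly to a neuron, possibly zero. Hence $\mathcal C^1$ and $\mathcal C^n_p(B)$ are weakly sequentially closed too. The functional (2.1) is coercive and weakly lower semicontinuous on $\mathcal H^1$, so minimizers exist. ∎

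### 3.2. Failure of convergence for every activation function

**Theorem 3.3.** *Consider the heat equation and any activation function. Let $n_j,K_j\to\infty$ with $\liminf_jn_j/K_j^2=0$.*

1. *The data $u_0\in\mathcal H^\infty$ with $\limsup_j\mathcal E^-(u_0,\mathcal M^{n_j},K_j)>0$ are dense in $\mathcal H^1$.*
2. *For every $B>0$, there is $u_0\in\mathcal H^\infty$ with $\limsup_j\mathcal E^-(u_0,\mathcal C_2^{n_j}(B),K_j)>0$.*
3. *The data $u_0\in\mathcal H^\infty$ with $\liminf_{n\to\infty}\liminf_{K\to\infty}\mathcal E^-(u_0,\mathcal M^n,K)>0$ are dense in $\mathcal H^1$.*

We prepare the proof with two lemmata and a proposition.

**Definition 3.4.** The *rank* $m(f)$ of a nonzero network $f$ is the least $m$ with $f\in\mathcal M^m$. Its *gap* is $\gamma(f)=\operatorname{dist}(f,\mathcal M^{m(f)-1})\in(0,\|f\|]$. We set
$$\mathcal K(f)=\{w\in\mathcal M^{m(f)}:\ \|w-f\|\le\gamma(f)/2\},\qquad\Lambda(f)=\sup_{w\in\mathcal K(f)}\|\Delta w\|.$$

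For $\varepsilon>0$, the neuron $\varepsilon\psi$ has rank $1$ and gap $\varepsilon$, and $\mathcal K(\varepsilon\psi)=\varepsilon\mathcal K(\psi)$.

**Lemma 3.5.** *Let $f$ have rank $m$ and gap $\gamma$. The set $\{w\in\mathcal M^m:\|w-f\|\le3\gamma/4\}$ is compact in every $\mathcal H^s$, and its elements are supported in a common ball. In particular, $\mathcal K(f)$ is compact and $\Lambda(f)<\infty$.*

*Proof.* Consider all sums $\sum_{i\le m}b_ig_i\psi$ within distance $7\gamma/8$ of $f$. Their group elements lie in a compact set. Otherwise, Lemma 3.2 with the site $0$ would give a weak limit in $\mathcal M^{m-1}$ within distance $7\gamma/8$ of $f$. Thus these sums are supported in a common ball, and they are bounded in every $\mathcal H^s$ by Lemma A.1. Both properties pass to $L^2$-limits, and Rellich's theorem concludes. ∎

**Lemma 3.6 (Separation).** *Let $\rho>0$, and let $\mathcal K\subset\mathcal M^m$ and $\mathcal K'\subset\mathcal M^{m'}$ be compact in $L^2$, with*
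$$\operatorname{dist}(\mathcal K,\mathcal M^{m-1})>\rho,\qquad\operatorname{dist}(\mathcal K',\mathcal M^{m'-1})>\rho .$$
*Set $y=3r\mathrm e_1$ and $\mathcal P=\mathcal K+\tau_y\mathcal K'$. For all large $r$:*

1. *$\operatorname{dist}(\mathcal P,\mathcal M^{m+m'-1})>\rho$;*
2. *every $v\in\mathcal M^{m+m'}$ with $\operatorname{dist}(v,\mathcal P)\le\rho$ is the sum of an element of $\mathcal M^m$ supported in $D(0,r)$ and an element of $\mathcal M^{m'}$ supported in $D(y,r)$.*

*Proof.* Choose $\rho'>\rho$ smaller than both distances. Let $r_j\to\infty$, $y_j=3r_j\mathrm e_1$ and $n\le m+m'$. Suppose that $v_j\in\mathcal C^n$ satisfies $\|v_j-f_j-\tau_{y_j}f_j'\|\le\rho'$ with $f_j\in\mathcal K$ and $f_j'\in\mathcal K'$. We may assume that $f_j\to f$ and $f_j'\to f'$.

Apply Lemma 3.2 with the sites $0$ and $y_j$. Weak lower semicontinuity gives $\|w_1-f\|\le\rho'$ and $\|w_2-f'\|\le\rho'$. Hence $|J_1|\ge m$ and $|J_2|\ge m'$. Therefore $n=m+m'$ and, along the subsequence, exactly $m$ neurons are supported within a fixed distance of $0$, while the other $m'$ are supported within a fixed distance of $y_j$.

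Arguing by contradiction, we conclude that for all large $r$ no element of $\mathcal C^{m+m'-1}$ lies within $\rho'$ of $\mathcal P$, and every element of $\mathcal C^{m+m'}$ within $\rho'$ of $\mathcal P$ splits as claimed. The splitting passes to $L^2$-limits, by restriction to the two disjoint balls. ∎

**Proposition 3.7 (Locking).** *Let $f_0,f_1,\dots$ be nonzero networks with ranks $m_l$ and nonincreasing gaps $\gamma_l$. Assume that, for some $\Lambda>0$ and $t_*\in(0,T]$,*
$$\sum_l\|f_l\|_{\mathcal H^1}^2<\infty,\qquad\sum_l\Lambda(f_l)^2\le\Lambda^2,\qquad4t_*\|\nabla f_l\|^2\le\gamma_l^2\quad\text{for all }l.$$
*Then there are points $y_0=0,y_1,y_2,\dots$ and a constant $c_0>0$ such that the terms of $u_0=\sum_l\tau_{y_l}f_l$ have disjoint supports and the following holds. If $n=m_0+\dots+m_L$, $h\le t_*$ and*
$$\Big(\sum_{l>L}\|f_l\|^2\Big)^{1/2}+h\Lambda\le\frac{\gamma_L}8,\tag{3.2}$$
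*then $\mathcal E^-(u_0,\mathcal M^n,K)\ge c_0$. The same bound holds for every class $\mathcal C^n_p(B)$ that contains $\mathcal P_L=\sum_{l\le L}\tau_{y_l}\mathcal K(f_l)$.*

*Proof.* *Step 1: choice of the sites.* Write $N_L=m_0+\dots+m_L$. We construct disjoint closed balls $A,D_0,D_1,\dots$ such that the elements of $\tau_{y_l}\mathcal K(f_l)$ are supported in $D_l$ and, for every $L$:

- (a) $\operatorname{dist}(\mathcal P_L,\mathcal M^{N_L-1})>\gamma_L/4$;
- (b) every $v\in\mathcal M^{N_L}$ with $\operatorname{dist}(v,\mathcal P_L)\le\gamma_L/4$ equals $\sum_{l\le L}v_l$, where $v_l\in\mathcal M^{m_l}$ is supported in $D_l$.

Note that $\operatorname{dist}(\mathcal K(f_l),\mathcal M^{m_l-1})\ge\gamma_l/2$. For $L=0$, take the ball $D_0$ from Lemma 3.5 and any ball $A$ disjoint from it.

For $L\ge1$, apply Lemma 3.6 to $\mathcal P_{L-1}$ and $\mathcal K(f_L)$ with $\rho=\gamma_L/4$. Take $r$ so large that $D(0,r)$ also contains $A,D_0,\dots,D_{L-1}$ and the supports of the elements of $\mathcal K(f_L)$. Set $y_L=3r\mathrm e_1$ and $D_L=D(y_L,r)$. Then (a) holds. If $v$ is as in (b), its part in $D(0,r)$ belongs to $\mathcal M^{N_{L-1}}$ and lies within $\gamma_L/4\le\gamma_{L-1}/4$ of $\mathcal P_{L-1}$. Hence (b) follows by induction.

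*Step 2: the run stays in $\mathcal P_L$.* Consider an exact run in $\mathcal M^n$. Set $v_l^0=\tau_{y_l}f_l$, $P^0=\sum_{l\le L}v_l^0$ and $R^0=u_0-P^0$. For $k\ge1$, set $P^k=U^k$ and $R^k=0$.

Let $t_k\le t_*$ and suppose that $P^{k-1}\in\mathcal P_L$. Since $P^{k-1}\in\mathcal M^n$ is a competitor at step $k$, (2.2) and (3.2) give
$$\|U^k-P^{k-1}\|\le2\|R^{k-1}+h\Delta P^{k-1}\|\le2\big(\|R^0\|+h\Lambda\big)\le\gamma_L/4.$$
By (b), $U^k=\sum_{l\le L}v_l^k$ with $v_l^k\in\mathcal M^{m_l}$ supported in $D_l$.

Replacing a single block $v_l^k$ by $v_l^{k-1}$ gives another competitor. This changes the integrand of $I$ only on $D_l$, where $R^{k-1}$ vanishes. Therefore
$$\|v_l^k-v_l^{k-1}\|^2+h\|\nabla v_l^k\|^2\le h\|\nabla v_l^{k-1}\|^2.$$
The same inequality holds at the earlier steps, so
$$\|v_l^k-v_l^0\|^2\le k\sum_{i=1}^k\|v_l^i-v_l^{i-1}\|^2\le t_k\|\nabla f_l\|^2\le\gamma_l^2/4.\tag{3.3}$$
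By induction, $U^k\in\mathcal P_L$ whenever $0<t_k\le t_*$.

If $\mathcal P_L\subset\mathcal C^n_p(B)$, then at each of these steps all minimizers over $\mathcal M^n$ lie in $\mathcal C^n_p(B)$. The two classes then have the same minimizers, and the same conclusion holds.

*Step 3: the error.* Since $h\le t_*$, some $t_k$ lies in $[t_*/2,t_*]$. The function $U^k$ vanishes on $A$. On the other hand, $u(t)$ is real analytic and not identically zero for $t>0$. Thus we can take $c_0=\min_{t_*/2\le t\le t_*}\|u(t)\|_{L^2(A)}>0$. ∎

*Proof of Theorem 3.3.* Fix a nonzero network $f_0$ and $0<\eta\le\min\{1,\gamma(f_0)\}$. Set
$$\Lambda=\Lambda(f_0)+\Lambda(\psi),\qquad t_*=\min\Big\{T,\ \frac{\gamma(f_0)^2}{4\|\nabla f_0\|^2},\ \frac1{4\|\nabla\psi\|^2}\Big\},\qquad\varepsilon_j=\frac{16\Lambda T}{K_j}.$$
We have $\liminf_jn_j\varepsilon_j^2=0$. After passing to a subsequence, we may assume that $n_0:=m(f_0)<n_1<n_2<\cdots$, that $\varepsilon_j$ decreases, that $T/K_j\le t_*$, and that
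$$\sum_{j\ge1}n_j\varepsilon_j^2\le\eta^2,\qquad\sum_{i>j}n_i\varepsilon_i^2\le(\varepsilon_j/16)^2\quad\text{for all }j\ge1.$$

Let $f_l=\varepsilon_j\psi$ for $n_{j-1}<n_0+l\le n_j$. The hypotheses of Proposition 3.7 hold. For $L=n_j-n_0$ and $K=K_j$, we have $\gamma_L=\varepsilon_j$, and each term on the left of (3.2) is at most $\varepsilon_j/16$. Hence $\mathcal E^-(u_0,\mathcal M^{n_j},K_j)\ge c_0$ along the subsequence. Moreover, $\|u_0-f_0\|_{\mathcal H^s}\le\eta\|\psi\|_{\mathcal H^s}$ for every $s\ge0$. Since networks are dense in $\mathcal H^1$, the first claim follows.

For the second claim, take $f_0=\eta\psi$. Every element of $\mathcal P_L$ is then a sum of neurons whose squared $\mathcal H^1$-norms add up to at most $2\eta^2\max_{w\in\mathcal K(\psi)}\|w\|_{\mathcal H^1}^2$. This is at most $B^2$ for small $\eta$.

For the third claim, let $f_0$ be arbitrary again and take $f_l=10^{-l}\eta\psi$ for $l\ge1$. The first term in (3.2) equals $\gamma_L/\sqrt{99}$. Thus (3.2) holds for every $L\ge1$ once $K$ is large enough, and $n=m(f_0)+L$ runs through all large integers. ∎

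**Remark 3.8.** For these data, the time-stepping error is $O(1/K)$ by (2.3). The trajectory of $u$ is compact in $\mathcal H^1$, so its best approximation error by $\mathcal C^n$ tends to zero uniformly in time. Hence these two quantities do not control the generalization error, even when quadrature and training are exact.

### 3.3. Generic activation functions

Let $\mathcal X$ be the Fréchet space of smooth functions on $\mathbb R^d$ that are supported in $D(0,1)$. For most elements of $\mathcal X$, one small bump can lock arbitrarily many neurons.

**Theorem 3.9.** *Consider the heat equation. There is a residual subset of $\mathcal X$, consisting of activation functions, whose elements have the following property. For every function $N:\mathbb N\to\mathbb N$, there is an $\mathcal H^1$-dense set of data $u_0\in\mathcal H^\infty$, each of which admits sequences $K_j,n_j\to\infty$ with*
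$$n_j\ge N(K_j)\qquad\text{and}\qquad\inf_j\mathcal E^-(u_0,\mathcal M^{n_j},K_j)>0.$$

*Proof.* By Proposition A.2, for a residual set of activation functions there are networks $f$ of arbitrarily large rank with $\gamma(f)>\|f\|/2$. Fix such an activation function, a nonzero network $f_0$ and $0<\eta\le\gamma(f_0)$. Set
$$\Lambda=\Lambda(f_0)+1,\qquad t_*=\min\Big\{T,\frac{\gamma(f_0)^2}{4\|\nabla f_0\|^2}\Big\},\qquad\eta_l=100^{-l}\eta .$$
For $l\ge1$, choose $K_l$ with $T/K_l\le\min\{t_*,\eta_l/(32\Lambda)\}$. Then choose a network $f_l$ of rank $m_l\ge N(K_l)$, with $\|f_l\|=\eta_l$ and gap $\gamma_l>\eta_l/2$.

Replacing $f_l$ by $g_{\alpha,0}f_l$ with $\alpha>0$ preserves its rank, gap and norm. It multiplies $\Lambda(f_l)$ by $\alpha^2$, and the norms of the derivatives of order $s$ by $\alpha^s$. Taking $\alpha$ small, we may assume that
$$\Lambda(f_l)\le2^{-l},\qquad4T\|\nabla f_l\|^2\le\gamma_l^2,\qquad\|f_l\|_{\mathcal H^l}\le2\eta_l .$$

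Proposition 3.7 now gives $u_0\in\mathcal H^\infty$ with $\|u_0-f_0\|_{\mathcal H^1}\le\eta$. For $L\ge1$ and $K=K_L$, each term on the left of (3.2) is at most $\eta_L/32\le\gamma_L/16$. The claim follows with $n_L=m_0+\dots+m_L$. ∎

### 3.4. A lower bound for the rate

**Theorem 3.10.** *Consider the heat equation and any activation function. There are $c_0>0$ and $K_0$, depending only on $\psi$, $d$ and $T$, such that for all $n\ge1$, all $K\ge K_0$ and $\mathcal N\in\{\mathcal M^n,\mathcal C^n_1(1)\}$,*
$$\sup_{u_0\in\mathcal U}\mathcal E^-(u_0,\mathcal N,K)\ge c_0\min\Big\{1,\ \frac1K+\sqrt{\frac Kn}\Big\}.$$

Condition (3.2) compares the cost of freeing a neuron with the possible gain at all sites together. The sharp rate requires a comparison with the gain at a single site.

**Lemma 3.11.** *Let $\Lambda=\Lambda(\psi)$, and let $a_1,\dots,a_n>0$ satisfy $a:=\min_la_l\ge4h\Lambda\max_la_l$. Set $y_l=3rl\mathrm e_1$ and $\mathcal P=\sum_la_l\tau_{y_l}\mathcal K(\psi)$. For all large $r$ and all $U\in\mathcal P$, every minimizer of $I(\cdot;U)$ over $\mathcal M^n$ is a sum of $n$ neurons, the $l$-th of which is supported in $D(y_l,r)$.*

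*Proof.* By Theorem 3.1, it suffices to prove the conclusion for all $v\in\mathcal C^n$ whose energy is within $1/r$ of the minimum. Suppose that it fails for sequences $r_j\to\infty$, $U_j$ and $v_j$. Comparison with $0$ shows that $v_j$ is bounded in $\mathcal H^1$. By Lemma 3.5, we may assume that the $l$-th block of $U_j$, translated back to the origin, converges to some $f_l\in a_l\mathcal K(\psi)$.

Apply Lemma 3.2 with the $n$ sites $y_{l,j}$. Set $n_l=|J_l|$ and $E_l(i)=\min_{\mathcal M^i}I(\cdot;f_l)$. Then
$$\sum_lE_l(n_l)\le\sum_lI(w_l;f_l)\le\liminf_jI(v_j;U_j)\le\sum_lE_l(1).\tag{3.4}$$
For the second inequality, restrict the nonnegative integrand of $I$ to balls of a fixed radius around the sites, use weak lower semicontinuity, and let the radius grow. For the third, test with the sum of the translated one-neuron minimizers.

Since $f_l$ is a neuron, $E_l(1)\le I(f_l;f_l)=\frac h2\|\nabla f_l\|^2$. By (2.2), for every $i$,
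$$E_l(i)\ge I(f_l;f_l)-\tfrac12h^2\|\Delta f_l\|^2\ge E_l(1)-a^2/32 .$$
Using $\|f_l\|\ge a_l/2$ and $h\Lambda\le1/4$, we also get
$$E_l(0)-E_l(1)\ge\tfrac12\|f_l\|\big(\|f_l\|-h\|\Delta f_l\|\big)\ge a^2/16 .$$

As $\sum_ln_l\le n$, there are at least as many sites with $n_l=0$ as sites with $n_l\ge2$. Thus (3.4) forces $n_l=1$ for every $l$. Then $v_j$ has the required form for large $j$, a contradiction. ∎

*Proof of Theorem 3.10.* Denote the supremum by $E$. Let $\Lambda=\Lambda(\psi)$ and $t_*=\min\{T,1/(4\|\nabla\psi\|^2)\}$. Choose $K_0$ so that $h\le\min\{1,t_*,1/(4\Lambda)\}$ for $K\ge K_0$. The constants below depend only on $\psi$, $d$ and $T$.

*Step 1: the term $\sqrt{K/n}$.* Set $m=\lceil n/K\rceil$ and
$$a_l=\frac\eta m\quad(l\le m),\qquad a_l=\frac{4h\Lambda\eta}m\quad(m<l\le n),\qquad u_0=\sum_{l=1}^na_l\tau_{y_l}\psi ,$$
with $y_l$ as in Lemma 3.11. Since $\sum_la_l\le\eta(1+4\Lambda T)$, Lemma 3.5 allows us to fix $\eta>0$ such that $\mathcal P\subset\mathcal C^n_1(1)$ and $u_0\in\mathcal U$.

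Let $r$ be large. Repeat Step 2 of the proof of Proposition 3.7, using Lemma 3.11 to split the minimizers. Estimate (3.3) shows that every exact run in $\mathcal N$ satisfies $U^k\in\mathcal P$ for $t_k\le t_*$.

Fix $t_k\in[t_*/2,t_*]$ and a ball $A$, depending only on $\psi$, on which all elements of $\mathcal K(\psi)$ vanish. For large $r$, the function $U^k$ vanishes on the disjoint sets $y_l+A$, while
$$\|u(t_k)\|_{L^2(y_l+A)}\longrightarrow a_l\|e^{t_k\Delta}\psi\|_{L^2(A)}\qquad\text{as }r\to\infty .$$
By analyticity, the last norm has a positive lower bound on $[t_*/2,t_*]$. Summing the squares over $l\le m$ shows that $E$ is at least a constant times $m^{-1/2}$. Therefore
$$E\ge c_1\min\{1,\sqrt{K/n}\}.\tag{3.5}$$

*Step 2: the term $1/K$.* Let $u_0=\eta'h\,g_{h^{-1/2},0}\psi$, where $\eta'=(\|\psi\|_{\mathcal H^1}+\|\Delta\psi\|)^{-1}$. Then $u_0\in\mathcal U$ and, by scaling,
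$$\|W^1-u(h)\|=\eta'h\,\big\|(1-\Delta)^{-1}\psi-e^\Delta\psi\big\|=c_2/K,\qquad c_2>0.$$
By (2.1) and (2.4), $\|U^1-W^1\|\le n^{-1/2}$. Hence $E\ge c_2/K-n^{-1/2}$. Since $n^{-1/2}\le E/c_1$ by (3.5), we obtain $E\ge c_3/K$. Together with (3.5), this proves the theorem. ∎

## 4. Convergence of the generalization error for bounded weights

A bound on the weights guarantees that some neuron is small, and therefore cheap to free. In this section, we use this fact to obtain upper bounds that match Theorems 3.3 and 3.10.

### 4.1. Convergence under an $\ell^2$ bound

**Theorem 4.1.** *Assume (CON), (GÅ) and (SA). Let $\psi$ be any activation function, $B>0$ and $u_0\in\mathcal H^1$. If $K_j\to\infty$ and $n_j/K_j^2\to\infty$, then $\mathcal E^+(u_0,\mathcal C_2^{n_j}(B),K_j)\to0$.*

The proof rests on two lemmata. The first exchanges the smallest neuron for a new one, a device known from sparse optimization; see Shalev-Shwartz et al. [15].

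**Lemma 4.2.** *Suppose that $\|v\|_h^2\le\Gamma\|v\|_{\mathcal H^1}^2$ for all $v$. Let $z\in\mathcal H^1$, let $U$ minimize $\|v-z\|_h$ over $\mathcal C^n_p(B)$, and set $\zeta=U-z$.*

1. *If $p=1$, then $\langle\zeta,U-w\rangle_h\le2\Gamma B^2/n$ for every $w\in B\mathcal B$.*
2. *If $p=2$, then $\langle\zeta,U\rangle_h\le0$, and every neuron $\phi$ of unit $\mathcal H^1$-norm satisfies*
$$|\langle\zeta,\phi\rangle_h|\le\big(2\Gamma B+\|z\|_h^2/B\big)\,n^{-1/2}.$$

*Proof.* Write $U=\sum_ib_i\phi_i$, with neurons $\phi_i$ of unit $\mathcal H^1$-norm, $b_1\ge\dots\ge b_n\ge0$ and $|b|_p\le B$. Then $b_n\le Bn^{-1/p}$. Fix a neuron $\phi$ of unit $\mathcal H^1$-norm. If $b_n=0$, we take $\phi_n=\phi$.

The vector $b$ minimizes a convex quadratic function over the $\ell^p$ ball. Hence there is a multiplier $\nu\ge0$, which vanishes unless $|b|_p=B$, with the following property. For $p=2$, we have $\langle\zeta,\phi_i\rangle_h=-\nu b_i$. For $p=1$, we have $\langle\zeta,\phi_i\rangle_h\ge-\nu$, with equality if $b_i>0$. In both cases $\langle\zeta,U\rangle_h=-\nu B^p$, so $\nu$ does not depend on $\phi$.

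The network $U+b_n(\phi-\phi_n)$ is admissible. Hence $0\le2b_n\langle\zeta,\phi-\phi_n\rangle_h+4\Gamma b_n^2$, and
$$-\langle\zeta,\phi\rangle_h\le-\langle\zeta,\phi_n\rangle_h+2\Gamma b_n .$$
This inequality is trivially true if $b_n=0$.

For $p=1$, the right-hand side is at most $\nu+2\Gamma B/n$. By convexity, $-\langle\zeta,w\rangle_h\le\nu B+2\Gamma B^2/n$ for $w\in B\mathcal B$, which is the first claim. For $p=2$, it is at most $(\nu+2\Gamma)Bn^{-1/2}$, and $\nu B^2=\langle z-U,U\rangle_h\le\|z\|_h^2$. Applying this to $\pm\phi$ gives the second claim. ∎

**Lemma 4.3 (Stability).** *Assume (CON), (GÅ) and (SA). Let $e^k\in\mathcal H^1$, $\sigma^k\in\mathcal H^{-1}$ and $\delta\ge0$ satisfy*
$$\langle e^k-S_he^{k-1},e^k\rangle_h\le\delta-h\langle\sigma^k,e^k\rangle,\qquad k=1,\dots,K.$$
*There are $h_0,C>0$, depending only on $M,\lambda_1,\lambda_2$ and $T$, such that for $h\le h_0$,*
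$$\max_k\|e^k\|^2+h\sum_{k=0}^K\|e^k\|_{\mathcal H^1}^2\le C\Big(\|e^0\|^2+h\|e^0\|_{\mathcal H^1}^2+K\delta+h\sum_{k=1}^K\|\sigma^k\|_{\mathcal H^{-1}}^2\Big).$$

*Proof.* The left-hand side of the hypothesis equals $\langle e^k-e^{k-1},e^k\rangle+h\langle\mathcal Le^k+F(e^{k-1}),e^k\rangle$. Using (GÅ), (CON) and Young's inequality, we get
$$\|e^k\|^2-\|e^{k-1}\|^2+h\lambda_1\Big(\|e^k\|_{\mathcal H^1}^2-\tfrac12\|e^{k-1}\|_{\mathcal H^1}^2\Big)\le2\delta+Ch\big(\|e^k\|^2+\|\sigma^k\|_{\mathcal H^{-1}}^2\big).$$
Sum over $k$ and apply the discrete Grönwall inequality. ∎

*Proof of Theorem 4.1.* We omit the index $j$ and assume that $h\le\min\{1,h_0\}$, so that we can take $\Gamma=1+M$. For an exact run, set $\zeta^k=U^k-S_hU^{k-1}$.

By Lemma 4.2, $\langle\zeta^k,U^k\rangle_h\le0$. Thus Lemma 4.3, with $e^k=U^k$, bounds $\|U^k\|^2+h\|U^k\|_{\mathcal H^1}^2$ uniformly. Consequently $\|S_hU^k\|_h\le\|U^k-hF(U^k)\|$ is bounded as well, and Lemma 4.2 gives
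$$|\langle\zeta^k,\phi\rangle_h|\le Cn^{-1/2}\|\phi\|_{\mathcal H^1}\qquad\text{for every neuron }\phi.\tag{4.1}$$

The space $C^\infty([0,T];\mathcal H^1)$ is dense in $\mathcal W$, and $\mathcal W$ embeds continuously into $C([0,T];L^2)$; see [10, Chapter 1]. Let $\varepsilon>0$. By the Weierstrass theorem and the density of networks, there is a polynomial $Y(t)$, whose coefficients are networks, with $\|u-Y\|_{\mathcal W}\le\varepsilon$. Set
$$Y^k=Y(t_k),\qquad e^k=U^k-Y^k,\qquad\sigma^k=\frac{Y^k-Y^{k-1}}h+\mathcal LY^k+F(Y^{k-1}).$$
Since $Y$ involves finitely many fixed neurons, (4.1) yields
$$\langle e^k-S_he^{k-1},e^k\rangle_h=\langle\zeta^k,U^k-Y^k\rangle_h-h\langle\sigma^k,e^k\rangle\le C_Yn^{-1/2}-h\langle\sigma^k,e^k\rangle .$$
Moreover, as $h\to0$,
$$h\sum_k\|\sigma^k\|_{\mathcal H^{-1}}^2\longrightarrow\int_0^T\|Y_t+\mathcal LY+F(Y)\|_{\mathcal H^{-1}}^2\,\mathrm dt\le C\varepsilon^2.$$

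We also have $\max_t\|u(t)-Y(t)\|\le C\varepsilon$, $h\|e^0\|_{\mathcal H^1}^2\to0$ and $Kn^{-1/2}\to0$. Lemma 4.3 now gives $\limsup_j\mathcal E^+\le C\varepsilon$, with $C$ independent of $\varepsilon$. ∎

### 4.2. The rate under an $\ell^1$ bound

**Theorem 4.4.** *Consider the heat equation and any activation function. For all $n\ge1$ and $K\ge T$,*
$$\sup_{u_0\in\mathcal U}\mathcal E^+\big(u_0,\mathcal C_1^n(1),K\big)\le\min\Big\{2,\ \frac T{2K}+2\sqrt{\frac Kn}\Big\}.$$

*Proof.* Since $h\le1$, we can take $\Gamma=1$. Let $e^k=U^k-W^k$, so that $U^k-S_hU^{k-1}=e^k-S_he^{k-1}$. Lemma 4.2, with $w=W^k\in\mathcal B$, gives
$$\|e^k\|_h^2-\langle e^{k-1},e^k\rangle\le2/n .$$
Hence $\|e^k\|^2\le\|e^{k-1}\|^2+4/n$. As $e^0=0$, we obtain $\|e^k\|\le2\sqrt{K/n}$, and it remains to add (2.3). The bound $2$ holds because $U^k$ and $u(t_k)$ belong to $\mathcal B$. ∎

**Remark 4.5.** By Theorems 3.10 and 4.4, the smallest worst-case error over $\mathcal U$ that exact runs in $\mathcal C^n_1(1)$ achieve with $K\ge K_0$ has order $n^{-1/3}$. It is attained for $K\asymp n^{1/3}$, and removing the bound on the weights cannot improve it. Thus accuracy $\varepsilon$ requires of order $\varepsilon^{-3}$ neurons, whereas $\varepsilon^{-2}$ neurons suffice to approximate $u(t)$, by (2.4). The constants in the upper bound do not depend on the dimension.

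## Appendix A. Auxiliary results

### A.1. An inverse inequality

We use Hironaka's resolution theorem in the form stated by Atiyah [1]. *Let $q\not\equiv0$ be real analytic near $p_0\in\mathbb R^N$. There are a neighborhood $O$ of $p_0$, a real analytic manifold $\widetilde O$ and a proper analytic map $\varpi:\widetilde O\to O$, which is an isomorphism over $\{q\ne0\}$, with the following property. Every point of $\widetilde O$ is the center of local coordinates $y$ in which $q\circ\varpi$ is a monomial times a nonvanishing analytic function.* The map $\varpi$ is onto, because its image is closed and dense in $O$.

**Lemma A.1.** *Let $0\ne\psi\in C_c^\infty(\mathbb R^d)$, let $Q\subset G$ be compact, and let $n,s\in\mathbb N$. There is a constant $C$ such that $\|v\|_{\mathcal H^s}\le C\|v\|$ for all $v=\sum_{i=1}^nb_ig_i\psi$ with $b\in\mathbb R^n$ and $g_i\in Q$.*

*Proof.* Write $v=v(p)$ with $p\in\mathbb R^n\times\Theta^n$. The map $p\mapsto v(p)\in\mathcal H^s$ is smooth, and its derivatives take values in $C_c^\infty$. Let $\Pi v$ be the restriction of the unitary Fourier transform of $v$ to $D(0,1)$. Then $\|\Pi v\|\le\|v\|$. Moreover, $\Pi$ is injective on $C_c^\infty$, because these functions have entire Fourier transforms.

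The function $q(p)=\|\Pi v(p)\|^2$ is real analytic, since
$$\widehat{g_{\alpha,c}\psi}(\xi)=|\alpha|^{-d/2}e^{\mathrm ic\cdot\xi/\alpha}\,\hat\psi(\xi/\alpha).$$
It vanishes on no open set, because $v$ is linear in $b$ and $g_1\psi\ne0$. By homogeneity in $b$ and compactness, it suffices to prove that $\|v(p)\|_{\mathcal H^s}^2\le Cq(p)$ near every point $p_0$.

Apply the resolution theorem, and set $w=v\circ\varpi$ on a small coordinate cube. Since $q\ge0$, the exponents of the monomial are even. Thus $\|\Pi w(y)\|$ is bounded above and below by positive multiples of $|y^a|$, for some multi-index $a$. It follows that $\Pi\partial_i^kw=0$ on $\{y_i=0\}$ for $k<a_i$. By injectivity, $\partial_i^kw=0$ there as well.

These vanishing conditions are preserved by differentiation in the other variables. Taylor's formula, applied to one variable after another, therefore gives
$$\|w(y)\|_{\mathcal H^s}\le|y^a|\sup\|\partial^aw\|_{\mathcal H^s}\le C\|\Pi w(y)\|.$$
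Finitely many cubes cover the preimage of a compact neighborhood of $p_0$, because $\varpi$ is proper. As $\varpi$ is onto, the claim follows. ∎

### A.2. Networks of large rank and large gap

Maiorov and Pinkus [12] showed that specially designed activation functions give networks of fixed size unexpected approximation power. We need a different effect, namely that one additional neuron produces an essentially new function.

**Proposition A.2.** *There is a residual subset of $\mathcal X$, consisting of activation functions, whose elements $\psi$ have the following property. For infinitely many $m$, some $f\in\mathcal C^{m+1}(\psi)$ satisfies*
$$\operatorname{dist}\big(f,\mathcal C^m(\psi)\big)>\|f\|/2.\tag{A.1}$$

Such an $f$ has rank $m+1$ and gap larger than $\|f\|/2$.

For a finitely supported distribution $\mu$ on $\Theta$, let $(\mu\psi)(x)$ be the value of $\mu$ on the function $(\alpha,c)\mapsto\psi(\alpha x+c)$. We call $\psi$ *free* if $\mu\psi\ne0$ for all such $\mu\ne0$.

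**Lemma A.3.** *Free functions are dense in $\mathcal X$.*

*Proof.* We first show that $\psi\mapsto\mu\psi$ has infinite rank on $\mathcal X$ if $\mu\ne0$. We have
$$(\mu\psi)(x)=\sum_i(P_i\psi)(\alpha_ix+c_i),$$
with distinct points $(\alpha_i,c_i)$ and differential operators $P_i$ with polynomial coefficients. The derivative $\partial_\alpha^a\partial_c^\kappa$ contributes the symbol $(x\cdot\xi)^a\xi^\kappa$. These polynomials are linearly independent, so some $P_i$ is nonzero.

Choose a small ball in $D(0,1)$ whose preimages under the maps $x\mapsto\alpha_ix+c_i$ are disjoint. This is possible because two distinct maps of this form agree at no more than one point. On test functions supported in this ball, the terms of $\mu\psi$ have disjoint supports, and a nonzero $P_i$ has infinite rank. This proves the assertion.

The nonzero finitely supported distributions are covered by countably many smooth families $\mu_p$, where $p$ lists the coefficients and the distinct support points and ranges over an open subset of some $\mathbb R^N$. Given $p_0$, choose $\chi_0,\dots,\chi_N\in\mathcal X$ such that the $\mu_{p_0}\chi_i$ are linearly independent. The matrix $(\langle\mu_p\chi_i,\mu_{p_0}\chi_{i'}\rangle)_{i,i'}$ is then invertible for $p$ in a closed ball $Q$ around $p_0$.

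For any $\psi$, the equation $\mu_p(\psi+\sum_iz_i\chi_i)=0$ forces $z\in\mathbb R^{N+1}$ to equal a smooth function of $p\in Q$. The image of this function is a null set. Hence the closed set
$$\{\psi\in\mathcal X:\ \mu_p\psi=0\text{ for some }p\in Q\}$$
is nowhere dense. Countably many such sets cover all functions that are not free, and Baire's theorem concludes. ∎

We also use a consequence of the integral formula of Micchelli and Milman [13] for Kergin interpolation. *Given $m$ points in a closed ball $D$ and $\varphi\in C^{m-1}(D)$, some polynomial of degree less than $m$ agrees with $\varphi$ at these points and has coefficients bounded by $C\|\varphi\|_{C^{m-1}(D)}$, where $C$ depends only on $m$ and $D$.*

*Proof of Proposition A.2.* Fix a free $\psi_0$, an integer $m\ge2$ and $0\ne\chi\in\mathcal X$. Set $\omega_j(x)=\chi(x)\cos(jx_1)$, and consider the open sets
$$O_j=\big\{\psi\in\mathcal X:\ \|\psi-\psi_0-j^{1/2-m}\omega_j\|_{C^m}<1/j\big\}.$$
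They shrink to $\psi_0$ in $C^{m-1}$. We claim that, for all large $j$, every $\psi\in O_j$ admits an $f\in\mathcal C^{m+1}(\psi)$ with (A.1). Suppose instead that this fails for some $\psi_j\in O_j$ along a subsequence.

*Step 1: $m+1$ neurons extract the oscillation.* Let $\tau=\tau_{\pi\mathrm e_1/j}$ and
$$f_j=j^{m-1/2}(1-\tau)^m\psi_j\in\mathcal C^{m+1}(\psi_j).$$
The function $\psi_j-j^{1/2-m}\omega_j$ is bounded in $C^m$, so its $m$-th difference is $O(j^{-m})$. Moreover, $(1-\tau)^m\omega_j=\cos(jx_1)(1+\tau)^m\chi$. Hence $\|f_j-2^m\omega_j\|\to0$, and $\|f_j\|$ has a positive limit.

By our supposition, there are $v_j\in\mathcal C^m(\psi_j)$ with $\|f_j-v_j\|\le\frac34\|f_j\|$. They are bounded in $L^2$ and satisfy $\langle f_j,v_j\rangle\ge\frac14\|f_j\|^2$. Therefore
$$\liminf_j\langle\omega_j,v_j\rangle>0.\tag{A.2}$$

*Step 2: clusters of at most $m$ neurons are compact.* Decompose $v_j$ into clusters as in (3.1). A nonzero $w_{J,j}$ is a multiple of $\mu_j\psi_j$, where $\mu_j$ is a nonzero measure with at most $m$ atoms, and these atoms converge in $\Theta$. Polynomials of degree less than $m$ take arbitrary values at $m$ distinct points. Thus we can normalize $\mu_j$ to have norm one as a functional on these polynomials.

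The interpolation result gives $|\mu_j(\varphi)|\le C\|\varphi\|_{C^{m-1}(D)}$, for a fixed ball $D\subset\mathbb R^{d+1}$ containing the atoms. Hence a subsequence of $\mu_j$ converges to a finitely supported distribution $\mu$ on $\Theta$. The normalization ensures that $\mu\ne0$.

The functions $\mu_j\psi$, $\psi\in\mathcal X$, are supported in a fixed ball, and the same bound gives $\|\mu_j\psi\|_\infty\le C\|\psi\|_{C^{m-1}}$. Since $\psi_j\to\psi_0$ in $C^{m-1}$, dominated convergence yields $\mu_j\psi_j\to\mu\psi_0$ in $L^2$. This limit is nonzero because $\psi_0$ is free.

Thus the normalized clusters converge in $L^2$ along a subsequence. As in Lemma 3.2, (1.2) shows that each $w_{J,j}$ is bounded. It therefore converges in $L^2$ along a further subsequence.

*Step 3: the contradiction.* For every $w\in L^2$, we have
$$\sup_{g\in G}|\langle\omega_j,gw\rangle|\to0 .$$
For $g$ in a compact set, this is the Riemann–Lebesgue lemma, which holds uniformly on compact subsets of $L^1$. For $g\to\infty$, it follows from $|\langle\omega_j,gw\rangle|\le\langle|\chi|,g|w|\rangle$ and (1.2). Together with (3.1) and Step 2, this gives $\langle\omega_j,v_j\rangle\to0$ along a subsequence, contradicting (A.2). The claim is proved.

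*Final step.* Every nonempty open subset of $\mathcal X$ contains a free $\psi_0$, by Lemma A.3. It also contains a $C^{m-1}$-neighborhood of $\psi_0$ in $\mathcal X$ for every large $m$, and hence the corresponding sets $O_j$ for large $j$. Therefore, for each $m_0$, the functions for which (A.1) can be achieved with some $m\ge m_0$ contain a dense open set. Intersect these sets over $m_0$, and with the dense open set $\{\int\psi\ne0\}$. ∎
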